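# On a Virtual Network Function chaining problem with simple paths and arbitrary orders: approximation and hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the placement of Virtual Network Functions in an undirected network with link capacities. Each demand asks for its own set of at most $k$ functions, with its own partial order, and must meet them along one simple path. We assume that every node can host any number of instances, that the cost of an instance depends only on its type, and that no demand exceeds the smallest link capacity. Let $n$ be the total number of nodes, demands and function types.

We give a randomized polynomial time algorithm whose cost is within a factor $(k\log n)^{O(1)}$ of the optimum and which exceeds link capacities by at most the same factor. It rounds a compact linear program that ignores the orders and treats each function separately.

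We also show that a polylogarithmic overload cannot be avoided. Unless NP has randomized quasi-polynomial algorithms, no polynomial algorithm achieves a polylogarithmic cost ratio with overload $(\log n)^{1-\zeta}$, for any fixed $\zeta\in(0,1)$, even for $k=2$.

## 1 Introduction

When network services run as software on generic servers, an operator must decide where to install each Virtual Network Function (VNF) and how to steer traffic through the installed instances. A demand usually needs several functions, some of which must precede others. Instances are shared among demands, links have limited bandwidth, and routes are often required to be free of loops. The resulting optimization problem is the VNF chaining problem with simple path routing.

Addis, Carello, De Bettin and Gao [1] studied the case of a single function type. They showed that identical chains reduce to this case, since a whole chain can then be installed on one node. They also showed that their Split-Path formulation is stronger than a formulation based on node labels. For general chains they left a difficulty open: the stronger formulation needs exponentially many sub-paths when the order is not fixed.

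Different chains cannot be reduced to one function in the same way. Installing every type on every selected node multiplies the cost by the number of types. Keeping the types apart requires simple paths through several prescribed nodes in a prescribed order, and such paths need not exist.

The goal of this paper is to determine how well the general problem can be approximated. We work under three hypotheses: the network is undirected (or symmetric), any instances can be installed on any node at a cost depending only on their type, and no demand exceeds the smallest link capacity. We obtain the following results.

- **Approximation (Theorem 5.1).** A compact linear program gives each function of each demand its own simple path. Its solutions can be rounded to one correctly ordered simple path per demand, losing a factor $(k\log n)^{O(1)}$ in cost and in link load. The running time is polynomial even when $k$ is part of the input.
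- **Hardness (Theorem 4.1).** With overload $(\log n)^{1-\zeta}$, the cost cannot be approximated within $2^{(\log n)^{\zeta/100}}$, unless NP has randomized quasi-polynomial algorithms. This holds for $k=2$ and small demands.

For short chains, therefore, the overload needed for a polylogarithmic cost ratio is $(\log n)^{\Theta(1)}$. This is caused by the combination of chains and simple paths. If $k=1$, or if $k$ is constant and routes may repeat nodes, small demands admit cost ratio $O(\log n)$ with constant overload (Remark 5.1).

The algorithm never searches for a path through prescribed instances. It places copies of the functions at random among nodes that can carry their traffic. It then finds a simple path through many of these nodes without looking at the types they host. The types appear along this path in random order, so the required chain is likely to occur as a subsequence.

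Section 2 reviews earlier work. Section 3 defines the problem and proves the graph property that we need. Section 4 contains the hardness result, Section 5 the formulation, and Section 6 the main rounding step. Section 7 concludes.

## 2 Related work

Earlier approaches fall into two groups: exact models solved by generic or heuristic methods, and algorithms with guarantees for variants with simpler routing.

In the first group, besides [1], Allybokus et al. [2] model partial orders and anti-affinity rules and propose a heuristic based on the linear relaxation.

In the second group, Cohen et al. [8] give bicriteria approximations for a model with distance costs and node capacities, without link capacities. When routes are given in advance, logarithmic guarantees were obtained by Sang et al. [16] for one function and by Tomassilli et al. [18] for ordered chains of bounded length. Rost and Schmid [15] use randomized rounding to embed chains whose routes may repeat nodes and whose instances are not shared.

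The closest result is due to Charikar et al. [5]. They consider one function type, splittable traffic and routes that may repeat nodes. They obtain cost ratio $O(\log n/\delta^2)$ while serving a fraction $1-\delta$ of the demands within the link capacities. Our preliminary rounding (Property 5.2) is of the same kind. We are not aware of an earlier guarantee for different chains, link capacities and simple paths together.

Our proofs use several known ideas. These are expander decomposition [12, 17], routing through random intermediate points [19], and packing paths through prescribed nodes [6, 7, 11]. The passage from a path to a cycle in Property 3.2 is in the spirit of Bondy and Locke [4]. The use of large girth to make detours expensive follows Andrews and Zhang [3] and Dinitz, Kortsarz and Raz [9].

## 3 Problem description and properties

The network is a simple undirected graph $G=(N,E)$ with link capacities $u_e$. An instance of a function type $f\in F$ costs $c_f\ge0$ and can serve an amount $q_f\in(0,\infty]$ of traffic. Any number of instances can be installed on any node. As in [1], functions on the same node can be applied in any order.

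A demand $j\in D$ has an origin $o_j$, a destination $t_j\ne o_j$, a bandwidth $d_j>0$, and a nonempty partially ordered set $F_j\subseteq F$ with $|F_j|\le k\le|F|$. We assume that $d_j\le q_f$ for $f\in F_j$, and that $d_{\max}=\max_j d_j\le u_e$ for every link $e$.

A *solution* installs instances and gives each demand a simple $o_j$–$t_j$ path. It assigns the demand to one instance of each type in $F_j$, located on this path consistently with the order. Instance capacities must be respected. The *congestion* of a solution is the largest ratio between the load of a link and its capacity. We denote by OPT the minimum cost of a solution of congestion at most 1.

### 3.1 General remarks

A symmetric directed network fits this model if each pair of opposite arcs is replaced by one link of twice the capacity. The congestion changes by a factor of at most 2. Unlike the basic model of [1], we allow several instances of one type on a node. This makes no difference when $q_f=\infty$. Some freedom of placement is indispensable: if each type is tied to one node, a single demand can encode the Hamiltonian path problem.

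We put $n=|N|+|D|+|F|$ and take logarithms in base 2. A quantity is *moderate* if it is at most $(k\log n)^{O(1)}$. The letter $K$ denotes a moderate quantity that may change from line to line. "With high probability" means with probability at least $1-n^{-c}$, where the constant $c$ can be chosen freely. We often use the Chernoff bound in the following form: a sum of independent variables in $[0,b]$ is, with high probability, at most twice its mean plus $O(b\log n)$.

A *site* is a pair $a=(f,v)$ consisting of a type and a node. Its cost is $c_f$, and its node is denoted by $\nu(a)$. Instance capacities can be handled after sites and paths have been chosen.

**Property 3.1.** Suppose that every demand has a simple path meeting sites of a set $I$ of the required types in the required order. Then these paths belong to a solution of cost at most
$$c(I)+2\sum_{f}\frac{c_f}{q_f}\sum_{j:f\in F_j}d_j .$$

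*Proof.* At each site, pack the assigned demands into instances by first fit. All instances but at most one are at least half full. ■

### 3.2 Biconnected components and cycles through many nodes

A *block* is a maximal connected subgraph with no articulation point of its own. We use two standard facts. First, a simple path between two nodes of a block stays in that block. Second, a set of nodes lies in one block if any two of them are connected and cannot be separated by a third node.

**Definition 3.1.** A set $Y$ of nodes of a graph $H$ is *$(r,\tau)$-robust* if, for every node set $X$ with $|X|\le r$, some block of $H-X$ contains all but at most $\tau|X|$ nodes of $Y$.

**Property 3.2.** Let $m\ge2$ be even and let $\tau\ge1$ be an integer. Put $\ell=6m^3+6m+4\tau+2$ and $r=2\ell^3$. If $Y$ is $(r,\tau)$-robust and $|Y|>2r\tau+2$, then a cycle through at least $m$ nodes of $Y$ can be found in polynomial time.

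*Proof.* Call the nodes of $Y$ *marked*. For $|X|\le r$, let $B(X)$ be the block given by the definition. It contains more than $|Y|/2+1$ marked nodes.

We use the following *zigzag* twice. Suppose that two disjoint paths $Q_1,Q_2$ are joined by $s^2$ disjoint paths, called rungs, which meet $Q_1\cup Q_2$ only at their ends. By the Erdős–Szekeres theorem, $s$ of the rungs have their ends in monotone order on both paths. Start at the first node of $Q_1$ and traverse these rungs one after the other, moving alternately along $Q_2$ and $Q_1$. This gives a simple path through $s$ rungs. If $s$ is even, the path can be continued to the last node of $Q_1$.

*Step 1: a separating path.* Start a path $P$ at a marked node. While $H-V(P)$ has a component containing more than half of $Y$, extend $P$ by one edge into that component. This is possible because that component is a component of the previous such component minus the last node of $P$. At the end, $P$ meets every connected subgraph containing more than half of $Y$.

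*Step 2: a path with $\ell$ marked nodes.* Assume that $P$ has fewer than $\ell$ marked nodes. An *ear* is a path that has two distinct ends on $P$, no other node on $P$, and a marked interior node.

Consider an oriented graph with edges labelled in a group, a node set $A$, and an integer $s$. By [7], either there are $s$ disjoint $A$-paths of non-zero weight, or at most $2s-2$ nodes meet all such paths. A maximum packing can be found in polynomial time [6]. Take $A=V(P)$. Label the edges incident with marked nodes outside $P$ by distinct powers of two in $\mathbb Z$, and all other edges by 0. The non-zero $A$-paths are then exactly the ears.

Suppose that a set $X$ with $|X|\le r$ meets all ears. Choose a marked node $y\in B(X)$ outside $P$. For every $v\ne y$, the graph $B(X)-v$ is connected and contains more than half of $Y$, so it meets $P$. By Menger's theorem, $H-X$ has two paths from $y$ to $P$ that share only $y$. They form an ear avoiding $X$, a contradiction.

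We thus find $\ell^3$ disjoint ears. Their ends define intervals of $P$. Either $\ell$ of these intervals are disjoint, or $\ell^2$ of them have a common point. In the first case, replace the intervals by their ears. In the second, cut $P$ between the left ends and the right ends and apply the zigzag. Either way we obtain a path $P'$ with at least $\ell$ marked nodes.

*Step 3: a cycle.* Let $A$ and $A'$ be the shortest initial and final subpaths of $P'$ with $2\tau+1$ marked nodes each. Both meet $B(X)$ whenever $|X|\le2$. Hence there are three disjoint $A$–$A'$ paths $Q_1,Q_2,Q_3$, meeting $A\cup A'$ only at their ends.

A *gap* is a maximal subpath of $P'$ avoiding $A\cup A'\cup Q_1\cup Q_2\cup Q_3$. Its *attachments* are its two neighbours on $P'$. While some gap has both attachments on the same $Q_i$, reroute $Q_i$ through that gap. The replaced subpath has an edge outside $P'$, because $P'$ contains only one path between the attachments. So the number of edges of $Q_1\cup Q_2\cup Q_3$ outside $P'$ decreases, and the process stops.

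Each $Q_i$ and each gap lies on a cycle. We may therefore assume that each has fewer than $m$ marked nodes. Then more than $6m^2+3$ gaps contain a marked node. Discard the first and the last of these gaps, and keep every second one of the others. With their attachments, they form at least $3m^2$ disjoint paths, each joining interior nodes of two different $Q_i$.

At least $m^2$ of these paths join the same pair, say $Q_1$ and $Q_2$. The zigzag gives an $A$–$A'$ path through $m$ of them. We close it into a cycle through $A'$, $Q_3$ and $A$. ■

## 4 Problem complexity

Table 1 summarizes the results. Demands are called *small* if $d_{\max}\le u_e/\log n$ for every $e$.

| Case | Cost ratio | Congestion | Result |
|---|---|---|---|
| $k=1$, small demands | $O(\log n)$ | $O(1)$ | achievable (Remark 5.1) |
| Routes may repeat nodes, small demands | $O(\log n)$ | $O(k)$ | achievable (Remark 5.1) |
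| $k=2$, small demands | $2^{(\log n)^{\zeta/100}}$ | $(\log n)^{1-\zeta}$ | hard (Theorem 4.1) |
| Any $k$, any orders | $(k\log n)^{O(1)}$ | $(k\log n)^{O(1)}$ | achievable (Theorem 5.1) |

Table 1: Approximability under the hypotheses of Section 3

**Theorem 4.1.** Fix $\zeta\in(0,1)$. Suppose that a randomized polynomial algorithm returns, on every feasible instance and with probability at least $1/2$, a solution of cost at most $2^{(\log n)^{\zeta/100}}\,\mathrm{OPT}$ and congestion at most $(\log n)^{1-\zeta}$. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$. This holds even for $k=2$, unit costs, unit link capacities, $q_f=\infty$ and equal small demands, with or without order constraints.

*Proof.* The symbols introduced here are local to this proof. We use two known results.

- Khot and Ponnuswami [13] give a quasi-polynomial reduction from 3SAT to linear systems over $\mathbb F_2$ with three variables per equation and seven equations per variable. Let $p$ be the number of variables. In the YES case, some assignment violates a fraction at most $\xi=2^{-\Omega(\sqrt{\log p})}$ of the equations. In the NO case, every assignment violates a fraction $\Omega(\log^{-3}p)$.
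- If a two-prover game with bounded answer sets has value $1-\epsilon$, its $h$-fold parallel repetition has value $2^{-\Omega(\epsilon^3h)}$ [10, 14].

We may assume that $p$ is large. Put
$$h=\lceil\log^{10}p\rceil,\qquad s=4^h,\qquad \alpha=\lceil2^{(\log p)^{1/3}}\rceil,$$
$$R=1000\alpha\lceil\ln s\rceil,\qquad g=\lceil(\log p)^{13/\zeta}\rceil,\qquad M=1000(8Rs^3)^g .$$

*The labelling problem.* Consider the game in which one prover gives a satisfying assignment of a random equation and the other gives the value of one of its variables. Repeat it $h$ times. This gives a biregular bipartite graph with left labels in $A=\mathbb F_2^{2h}$ and right labels in $B=\mathbb F_2^h$. An edge $e=(v,w)$ is satisfied if $\sigma_w=\pi_e(\sigma_v)$, where $\pi_e$ is an affine map with linear part $L_e$.

In the YES case, some labelling violates a fraction at most $h\xi$ of the edges. In the NO case, every labelling satisfies a fraction at most $p^{-\Omega(1)}\le 1/(20(800\alpha)^2)$.

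Replace the vertices of each side by equally many copies, and each edge by a complete bipartite graph. This preserves both bounds. We may therefore assume that the graph is regular, of degree at least $4000Rs^2$. Let $p_0$ be its number of vertices and $\mathcal E$ its edge set.

*The network.* There is a node $(z,\sigma,i)$ for each vertex $z$, each label $\sigma$ of $z$ and each index $i\in\{1,\dots,M\}$. Put $N_0=Rp_0M$ and create $T=|B|N_0$ independent *gadgets*, as follows.

- A gadget chooses uniformly an edge $e=(v,w)$, an offset $b\in B$, and indices $i_\sigma,i'_\sigma$ for each $\sigma\in A$.
- It has two private nodes $o,t$ and, for each $\sigma\in A$, a *branch*
$$o,\quad (v,\sigma,i_\sigma),\quad (w,\pi_e(\sigma)+b,i'_\sigma),\quad t .$$
The $2s$ inner positions of the branches are its *slots*.
- A *shift* is a pair $\delta=(\delta_1,\delta_2)\in A\times B$. There is a function type $(z,\delta)$ for every vertex and every shift. For each of the $s$ shifts with $L_e\delta_1+\delta_2=b$, the gadget has a unit demand from $o$ to $t$ asking for $(v,\delta)$ and $(w,\delta)$.

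The shifts make a good solution use all branches, so that no capacity is left idle for detours.

We delete every gadget of the following two kinds.

(i) It belongs to a cyclic sequence of $l$ distinct gadgets, $1\le l\le g$, each with distinct entry and exit slots, in which every exit slot holds the same node as the next entry slot.

(ii) It shares a node with another gadget having the same edge and offset.

A slot holds a given node with probability at most $2/(p_0M)$. Conditionally on all choices other than its own index, it does so with probability at most $1/M$. Hence (i) has probability at most
$$\sum_{l\le g}T^{l-1}(2s)^{2l}\Big(\frac{2}{p_0M}\Big)^{l-1}\frac1M\le\frac{2(8Rs^3)^g}{M}=\frac1{500}.$$
Event (ii) has probability at most $T(2s)^2/(|\mathcal E||B|M)\le1/500$. With probability at least $0.96$, at most $T/10$ gadgets are deleted.

A simple path between the terminals of a surviving gadget is either a branch or has at least $g$ edges. Indeed, if it is not a branch, it contains a subpath joining two distinct slot nodes of the gadget through edges of other gadgets. If this subpath had fewer than $g$ edges, it would yield a sequence as in (i).

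*YES case.* Put $C_0=|A||B|p_0M$, and let $(\sigma_z)$ be a good labelling. For every $i$ and $\delta$, install type $(v,\delta)$ on $(v,\sigma_v+\delta_1,i)$ for each left vertex $v$. Likewise install $(w,\delta)$ on $(w,\sigma_w+\delta_2,i)$ for each right vertex $w$. This costs $C_0$.

In each gadget, send the demand with shift $\delta$ along branch $\sigma_v+\delta_1$. Each branch carries one demand. If $e$ is satisfied, then $\pi_e(\sigma_v+\delta_1)+b=\sigma_w+\delta_2$, so the demand meets $(v,\delta)$ and then $(w,\delta)$. Otherwise, install both functions on $o$. The expected extra cost is at most $2sh\xi T=2h\xi RC_0=o(C_0)$. Thus $\mathrm{OPT}\le2C_0$ with probability $1-o(1)$.

*NO case.* Fix a shift $\delta$ and a set $S$ of at most $20\alpha p_0M$ non-private nodes. Let $x_{z\sigma}$ be the fraction of indices $i$ with $(z,\sigma,i)\in S$. At most $p_0/40$ vertices have $\sum_\sigma x_{z\sigma}>800\alpha$, and they touch at most $1/20$ of the edges.

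Label every other vertex at random. A left vertex gets $\sigma+\delta_1$, and a right vertex gets $\sigma+\delta_2$, with probability at least $x_{z\sigma}/(800\alpha)$. When $b=L_e\delta_1+\delta_2$, the two inner nodes of a branch correspond in this way to labels satisfying $e$. So the edges between these vertices contribute at most $1/20$ to the average over $e$ of
$$\sum_\sigma x_{v\sigma}\,x_{w,\pi_e(\sigma)+b}.$$
Consequently, a gadget has a demand with shift $\delta$ and a branch with both inner nodes in $S$ with probability at most $1/(10|B|)$.

By the Chernoff bound, more than $N_0/5$ gadgets have this property with probability at most $e^{-N_0/30}$. There are at most $s^{2+20\alpha p_0M}$ choices of $(\delta,S)$. With probability $1-o(1)$, the bound $N_0/5$ therefore holds for all of them, and every shift has at most $2N_0$ demands.

Now take any placement of cost at most $\alpha C_0$. We count the demands that can be served on a branch, recalling that there were $sT=|A||B|N_0$ demands before deletion.

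At most $1/20$ of the shifts have more than $20\alpha p_0M$ instances. They account for at most $sT/10$ demands.

Consider any other shift $\delta$. Call an instance of type $(z,\delta)$ *proper* if its node has the form $(z,\sigma,i)$. Proper instances alone serve at most $N_0/5$ demands on branches. An improper instance helps at most one demand on a branch. This is clear for a private node. For a node $(z',\sigma,i)$ with $z'\ne z$, the gadget must have edge $\{z,z'\}$ and the offset determined by $\delta$, so it is unique by (ii). Improper instances thus help at most $20\alpha p_0M\le N_0/10$ demands.

At least $(0.9-0.1-0.3)sT=sT/2$ demands must therefore use paths of at least $g$ edges. There are at most $3sT$ links, so the congestion is at least $g/6$.

*Conclusion.* Both cases remain valid if every demand is divided into $|N|$ equal demands, which makes the demands small. The construction takes quasi-polynomial time, and $\log n\le g\log^{12}p\le(\log p)^{26/\zeta}$. Hence $(\log n)^{1-\zeta}<g/6$ and $2^{(\log n)^{\zeta/100}}\le\alpha/2$. A constant number of runs of the supposed algorithm distinguishes the two cases with bounded error. ■

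## 5 Mathematical formulation

The formulation ignores the orders. It does not even ask the functions of a demand to lie on the same path. All its variables are non-negative, and they are listed in Table 2.

| Variable | Meaning |
|---|---|
| $y_{fv}$ | number of instances of type $f$ on node $v$ |
| $z_{jfv}$ | fraction of demand $j$ receiving function $f\in F_j$ on node $v$ |
| $x^{jfv}$ | flow from $v$ to both terminals of $j$, on the two orientations of the links |

Table 2: Variables of the relaxation

We write $\mathrm{in}_i$ and $\mathrm{out}_i$ for the flow entering and leaving node $i$, and $x(e)$ for the total flow on the two orientations of $e$.

$$\min\ \sum_{f,v}c_f\,y_{fv}$$

$$\sum_v z_{jfv}=1\qquad\forall j,\ f\in F_j\tag{1}$$

$$z_{jfv}\le y_{fv}\qquad\forall j,f,v\tag{2}$$

$$\sum_j \frac{d_j}{q_f}\,z_{jfv}\le y_{fv}\qquad\forall f,v\tag{3}$$

$$\mathrm{in}_i(x^{jfv})-\mathrm{out}_i(x^{jfv})=\begin{cases}z_{jfv}&i\in\{o_j,t_j\}\\0&\text{otherwise}\end{cases}\qquad\forall j,f,v,\ i\ne v\tag{4}$$

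$$\mathrm{in}_i(x^{jfv})\le z_{jfv},\qquad \mathrm{in}_v(x^{jfv})=0\qquad\forall j,f,v,\ i\neq v\tag{5}$$

$$\sum_j d_j\,x^{jfv}(e)\le u_e\,y_{fv}\qquad\forall f,v,e\tag{6}$$

$$\sum_{j,f,v}d_j\,x^{jfv}(e)\le k\,u_e\qquad\forall e\tag{7}$$

Constraints (4)–(5) describe the two sub-paths of the Split-Path formulation [1], separately for each function and each possible location. We denote the optimal value by LP.

### 5.1 Relation between the relaxation and the problem

**Property 5.1.** $\mathrm{LP}\le\mathrm{OPT}$.

*Proof.* Take $y$ and $z$ from an optimal solution. When $z_{jfv}=1$, let $x^{jfv}$ be the path of $j$ oriented away from $v$. Each demand is counted at most once in (6) and at most $k$ times in (7). ■

**Definition 5.1.** A *split solution* consists of a set $I$ of sites and, for each $j$ and $f\in F_j$, a site $a(j,f)\in I$ of type $f$ together with a simple $o_j$–$t_j$ path $P_{jf}$ through its node. Its load on a link $e$ is $\sum_{(j,f):e\in P_{jf}}d_j$.

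**Property 5.2.** In polynomial time and with probability at least $3/4$, one can find a split solution with $c(I)=O(\log n)\,\mathrm{LP}$ and load $O(ku_e+d_{\max}\log n)$ on every link $e$.

*Proof.* If $z_{jfv}>0$, the flow $x^{jfv}/z_{jfv}$ satisfies a network flow system with integer data. It is therefore a convex combination of integer solutions, computable in polynomial time. By (5), each of them contains paths from $v$ to $o_j$ and to $t_j$ that share only $v$. This gives a random simple $o_j$–$t_j$ path through $v$ that uses $e$ with probability at most $x^{jfv}(e)/z_{jfv}$.

Let $\gamma$ be a large constant times $\log n$. Put each site $(f,v)$ in $I$ independently with probability $p_{fv}=\min(1,\gamma y_{fv})$. Then $c(I)\le8\gamma\,\mathrm{LP}$ with probability at least $7/8$. Consider the sums
$$\Sigma_{jf}=\sum_{v:(f,v)\in I}\frac{z_{jfv}}{p_{fv}},\qquad \Sigma_e=\sum_{(f,v)\in I}\frac{\sum_jd_jx^{jfv}(e)}{p_{fv}} .$$
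Their means are $1$ and at most $ku_e$, respectively. By (2) and (6), their non-deterministic terms are at most $1/\gamma$ and $u_e/\gamma$. With high probability, all $\Sigma_{jf}\ge1/2$ and all $\Sigma_e\le2ku_e$.

Each pair $(j,f)$ now independently chooses a site $(f,v)\in I$ with probability $z_{jfv}/(p_{fv}\Sigma_{jf})$, and a random path through it as above. The expected load on $e$ is at most $4ku_e$. The Chernoff bound completes the proof. ■

**Remark 5.1.** By (1) and (3), the additive term in Property 3.1 is at most $2\,\mathrm{LP}$. For $k=1$, a split solution thus gives a solution directly. If routes may repeat nodes, a demand can traverse its paths $P_{jf}$ in the required order, alternately forwards and backwards, with one extra traversal if necessary. This proves the first two rows of Table 1.

**Theorem 5.1.** Under the hypotheses of Section 3, there are an absolute constant $C$ and a randomized polynomial time algorithm with the following guarantee. Whenever (1)–(7) is feasible, and in particular on every feasible instance, it returns with probability at least $1/2$ a solution of cost at most $(k\log n)^C\,\mathrm{LP}$ and congestion at most $(k\log n)^C$.

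*Proof.* Apply Property 5.2, then Theorem 6.1 below, and then Property 3.1. The congestion bound uses $d_{\max}\le u_e$. ■

A loss in cost with respect to LP is unavoidable, whatever congestion is allowed.

**Property 5.3.** There are instances with $k=2$ on a path in which every solution costs $\Omega(\log n)\,\mathrm{LP}$.

*Proof.* Take nodes and unit cost types $1,\dots,p$, with capacities large enough to be irrelevant. For each $i$ and each power $\Delta$ of 4 with $i+\Delta\le p$, a demand goes from $i$ to $i+\Delta$ and needs type $i+\Delta$ before type $i$. Installing each type $i$ on node $i$ shows that $\mathrm{LP}\le p$.

In a solution, this demand needs either type $i$ at distance between $\Delta/2$ and $\Delta$ to the right of node $i$, or type $i+\Delta$ at such a distance to the left of node $i+\Delta$. An instance plays this role for at most one demand, and there are $\Omega(p\log p)$ demands. ■

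## 6 Merging the paths

**Theorem 6.1.** Consider a split solution with site set $I$ and link loads $\lambda_e$. In polynomial time and with probability at least $3/4$, one can find a site set $I'$ and one simple path per demand such that:

- each path meets sites of $I'$ of the required types in the required order;
- for each type, $I'$ has at most $K$ times as many sites as $I$;
- the load on each link $e$ is at most $K(\lambda_e+d_{\max})$.

Let $A_j=\{a(j,f):f\in F_j\}$, and let $Z_j$ be the connected subgraph $\bigcup_fP_{jf}$. Give demand $j$ the weight $w_j=\max(d_j,d_{\max}/|D|)$. For $J\subseteq D$, put
$$\mu_J(e)=\sum_{j\in J:\,e\in Z_j}w_j .$$
Then $\mu_D(e)\le\lambda_e+d_{\max}$. The algorithm works in rounds. Each round serves, in expectation, at least a fraction $1/K$ of the remaining weight.

### 6.1 Groups of demands

A nonempty set $J$ of demands defines a random walk on the sites $\bigcup_{j\in J}A_j$. Put $\deg(a)=\sum_{j\in J:a\in A_j}w_j$, and call the sum of the degrees of a set of sites its *volume*. From a site $a$, choose a demand $j$ with $a\in A_j$ with probability $w_j/\deg(a)$, and move to a uniform site of $A_j$. We say that this step *uses* $j$.

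The transition matrix $\mathsf P$ satisfies
$$\deg(a)\,\mathsf P(a,b)=\sum_{j\in J:\,a,b\in A_j}\frac{w_j}{|A_j|}.$$
It is therefore reversible, with non-negative eigenvalues and a stationary law $\pi$ proportional to $\deg$.

**Property 6.1.** There is a moderate integer $L\ge1$ with the following property. From any set of demands one can extract, in polynomial time, disjoint *groups* that share no site and hold at least half of its weight, such that in each group
$$\tfrac12\pi(b)\le\mathsf P^L(a,b)\le\tfrac32\pi(b)\qquad\text{for all sites }a,b.\tag{8}$$

*Proof.* Put $\phi=1/(2k(1+3\log n))$ and start with a single group. A demand with sites on both sides of a cut contributes at least $w_j/2$ to the sum of $\deg(a)\mathsf P(a,b)$ across it.

The constructive Cheeger inequality [17] states that a reversible chain with spectral gap $\beta$ has an efficiently computable cut of conductance $O(\sqrt\beta)$. So either the gap of a group is $\Omega(\phi^2)$, or we find a nonempty set $S$ of sites, of at most half the volume, crossed by demands of weight at most $\phi\,\mathrm{vol}(S)$. In the latter case, discard these demands, split the rest of the group along $S$, and continue.

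Charge $\phi w_j$ to each pair $(j,a)$ of the group with $a\in A_j\cap S$. After a charge, $j$ is either discarded or in a group of at most half the previous volume. Positive volumes differ by a factor of at most $k|D|^2\le n^3$. Each pair is thus charged at most $1+3\log n$ times, and at most half of the weight is discarded.

In a final group, $\pi\ge n^{-3}$ and $|\mathsf P^L(a,b)/\pi(b)-1|\le n^3(1-\Omega(\phi^2))^L$. Hence $L=O(\phi^{-2}\log n)$ suffices. ■

We now fix the parameters. Let $g=\lceil k\ln(4k)\rceil$, $m=2kg$ and $\tau=\lceil\log n\rceil+5$. Take $r$ from Property 3.2, and put
$$R=2r\tau+3,\qquad\kappa=384Lk^2,\qquad\eta=\frac1{48\kappa k^2R^2},\qquad\varepsilon=\frac{\eta}{Lk}.$$
The quantities $m,r,R,\kappa$ and $1/\varepsilon$ are moderate.

A group $J$ of weight $W$ is *concentrated* if some node $v$ belongs to $Z_j$ for demands of total weight at least $\varepsilon W$. In this case we copy every site of the group to $v$. Each of these demands has a path $P_{jf}$ through $v$ and receives its whole chain there.

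Otherwise the group is *dispersed*. Sections 6.2 and 6.3 treat one dispersed group $J$ of weight $W$.

### 6.2 Hubs and connectors

Let $\omega_a(j)$ be the expected number of steps using $j$ in an $L$-step walk from $a$, and put $\bar\omega=\sum_a\pi(a)\omega_a$. For any vector $\omega$ indexed by demands and any node or link $x$, write $\omega(x)=\sum_{j:x\in Z_j}\omega(j)$. A stationary step uses $j$ with probability at most $kw_j/W$. Therefore, for all demands $j$, nodes $v$ and links $e$,
$$\bar\omega(j)\le\frac{Lkw_j}{W},\qquad\bar\omega(v)\le\eta,\qquad\bar\omega(e)\le\frac{Lk\,\mu_J(e)}{W}.\tag{9}$$

The *trace* of a walk on sites is a walk in $G$. It replaces each step from $a$ to $b$ using $j$ by a fixed simple path of $Z_j$ from $\nu(a)$ to $\nu(b)$. The edges of this path are *tagged* with $j$.

**Definition 6.1.** A random tagged walk in $G$ is *$\omega$-bounded* if both of the following hold.

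- It contains any given node or link $x$ with probability at most $\omega(x)$.
- For every node $v$ and demand $j$, it contains an edge at $v$ tagged $j$ with probability at most $2\omega(j)$.

The trace of the $L$-step walk from $a$ is $\omega_a$-bounded. However, it may nearly always pass through some bottleneck node. The next property replaces $\nu(a)$ by a node from which no bottleneck is unavoidable.

**Property 6.2.** For every site $a$ one can compute a node $h(a)$, its *hub*, and sample a random tagged walk, its *escape*, from $h(a)$ to the node of a random end site, such that:

(a) $\omega_a(h(a))\ge1/2$;

(b) the escape is $3\omega_a$-bounded, and the law of its end site is at most $3\pi$;

(c) the escape avoids any given node $v\ne h(a)$ with probability at least $1/4$.

*Proof.* The expected trace from $a$ is a flow out of $\nu(a)$ that delivers $\mathsf P^L(a,b)$ to $\nu(b)$ for each site $b$. Treat edges with different tags as parallel edges, and cancel all directed cycles. Decomposing the remaining flow gives a random path $Q$ from $\nu(a)$, with end site of law $\mathsf P^L(a,\cdot)$.

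Cancelling cycles only decreases flows. Each step of the trace enters and leaves any node at most once, and $\omega_a(\nu(a))\ge1$. Hence $Q$ is $\omega_a$-bounded.

Order $N$ topologically for the acyclic flow. Let $h(a)$ be the last node that lies on $Q$ with probability at least $1/2$. It exists because $\nu(a)$ qualifies, and it satisfies (a).

Sample $Q$ conditionally on containing $h(a)$, and take an independent unconditioned copy $Q'$. With probability $1/2$, the escape is the part of $Q$ after $h(a)$. Otherwise it goes back along $Q$ to $\nu(a)$ and then follows $Q'$. The conditioning at most doubles probabilities, so (b) follows, using (8).

If $v$ precedes $h(a)$ in the order, the first kind of escape always avoids $v$. If $v$ follows $h(a)$, the second kind avoids $v$ whenever $Q'$ does, which has probability more than $1/2$. This proves (c). ■

By (a), (9) and Markov's inequality,
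$$\Pr_{a\sim\pi}[h(a)=v]\le2\eta\qquad\text{for every node }v.\tag{10}$$

A *connector* for sites $a,a'$ is a random walk from $h(a)$ to $h(a')$, built as follows. Take independent escapes of $a$ and $a'$, with end sites $b$ and $b'$. Join them by the trace of an $L$-step walk from $b$ conditioned to end in $b'$.

For a node set $X$, call a site $a$ *$X$-good* if $\sum_{v\in X}\omega_a(v)\le1/24$. The hub of an $X$-good site lies outside $X$.

**Property 6.3.** A connector for $a,a'$ is $(3\omega_a+3\omega_{a'}+18\bar\omega)$-bounded. Suppose moreover that $|X|\le r$ and that $a,a'$ are $X$-good. Let $X'$ consist of $X$ and at most one further node, different from $h(a)$ and $h(a')$. Then the connector avoids $X'$ with probability at least $1/128$.

*Proof.* The pair $(b,b')$ has probability at most $9\pi(b)\pi(b')$. Conditioning on the end $b'$ multiplies the probability of a walk from $b$ by at most $2/\pi(b')$. The law of the middle walk is thus at most 18 times that of the stationary walk. This gives the first claim.

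Each escape avoids $X'$ with probability at least $1/4-3/24=1/8$. So the connector avoids $X'$ with probability at least $1/64-18(r+1)\eta\ge1/128$. ■

### 6.3 Serving a dispersed group

Some demands may be separated from the hubs by an articulation point. We first identify enough demands that are not.

Draw $a,a'$ independently from $\pi$, together with a connector for them, and call the outcome a *ticket*. If $h(a)\ne h(a')$, the *ticket edge* is the edge by which the connector leaves $h(a)$ for the last time. It lies on a simple path from $h(a)$ to $h(a')$ inside the connector. Its tag is the *holder* of the ticket.

Let $\theta_j$ be the probability that $j$ is the holder. By (10), Property 6.3 and (9),
$$\sum_j\theta_j\ge\frac12,\qquad\theta_j\le48\,\bar\omega(j)\le\frac{48Lkw_j}{W}.$$

Since $w_j/W\ge n^{-2}$, polynomially many samples give, with high probability, a set $J_1$ that contains every $j$ with $\theta_j\ge w_j/(4W)$ and no $j$ with $\theta_j<w_j/(8W)$. We assume that this succeeds. Then $\sum_{j\in J_1}\theta_j\ge1/4$, so $w(J_1)\ge W/(192Lk)$. For $j\in J_1$, a ticket conditioned on having holder $j$ is obtained by rejection sampling, in polynomial time with high probability.

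Let $\Lambda$ be a weighted median of $\max_{a\in A_j}\deg(a)$ over $j\in J_1$. Let $J_2$ consist of the demands of $J_1$ for which this maximum is at most $\Lambda$. Call the set of sites of degree at least $\Lambda$ the *pool*. Both $w(J_2)$ and the volume of the pool are at least $W/(384Lk)$. The total volume is at most $kW$, so the law $\rho$ of $\pi$ conditioned on the pool satisfies $\rho\le\kappa\pi$.

The group is now processed in two steps.

1. **Placement.** Each site $a$ with $\deg(a)\le\Lambda$ makes $R$ independent draws from $\rho$. For each drawn site $b$, create a site of the type of $a$ on the node $h(b)$.
2. **Routing subgraphs.** Independently for each $j\in J_2$, sample a ticket with holder $j$. List its two sites and the $M=|F_j|R$ draws made by the sites of $A_j$. For every ordered pair of entries in the list, sample $S$ independent connectors, where
$$S=\big\lceil128\big((r+1)\ln(n+1)+2\ln(kR+2)+3\big)\big\rceil .$$
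Let $H_j\subseteq G$ be the union of these connectors, the connector of the ticket, and $Z_j$.

**Property 6.4.** For each $j\in J_2$, with probability at least $1/2$, we find in polynomial time a simple $o_j$–$t_j$ path in $H_j$ that meets new sites of the types in $F_j$ in the required order.

*Proof.* Let $Y$ be the set of hubs of the $M$ draws. Consider three events.

*E1: the $M$ hubs are distinct.* By (10), this fails with probability at most $M^2\kappa\eta\le1/16$.

*E2: for every $X$ with $1\le|X|\le r$, fewer than $\tau|X|$ draws fail to be $X$-good.* By (9) and Markov's inequality, one draw fails with probability at most $24\kappa r\eta\le1/(2M)$. At least $\tau|X|$ draws therefore fail with probability at most $2^{-\tau|X|}$. The sum over all $X$ is at most $\sum_{i\ge1}n^i2^{-\tau i}\le1/16$.

*E3: for every two listed sites, and every $X$ and $X'$ for which Property 6.3 applies to them, one of their connectors avoids $X'$.* This fails with probability at most $(kR+2)^2(n+1)^{r+1}e^{-S/128}\le1/16$.

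Assume that all three events hold. By E3, for each $|X|\le r$, the hubs of the $X$-good listed sites lie in one block of $H_j-X$. Together with E1 and E2, this shows that $Y$ is $(r,\tau)$-robust and $|Y|\ge R$. Taking $X=\emptyset$ shows that all listed hubs, including the two of the ticket, lie in one block $B_0$ of $H_j$.

Property 3.2 gives a cycle $\mathcal C$ through $m$ nodes of $Y$. This cycle lies in $B_0$. So does the ticket edge $e$, which is on a simple path between two nodes of $B_0$.

The edge $e$ is tagged $j$, so it belongs to some path $P_{jf}$. For any node $v$, one of the two parts of $P_{jf}-e$ avoids $v$ and joins a terminal to $B_0$. Moreover, $B_0-v$ is connected and meets $\mathcal C$. Thus no single node separates $\{o_j,t_j\}$ from $\mathcal C$.

By Menger's theorem, there are two disjoint paths from the terminals to $\mathcal C$, meeting it only at their last nodes. Join them by the arc of $\mathcal C$ that contains more nodes of $Y$. We obtain a simple $o_j$–$t_j$ path through at least $m/2=kg$ nodes of $Y$.

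This path is computed from $H_j$, $Y$ and the terminals alone. The $M$ draws are independent and identically distributed, and the law of $H_j$ depends on them only through their multiset. Condition on this multiset, on the ticket and on the connectors. The types created by these draws are then assigned to $Y$ uniformly at random, with $R$ nodes for each type.

Fix a linear extension $f_1,f_2,\dots$ of the order on $F_j$. Divide the first $|F_j|g$ nodes of $Y$ on the path into consecutive runs of $g$ nodes. The $i$-th run lacks type $f_i$ with probability at most $(1-1/k)^g\le1/(4k)$. The total failure probability is at most $3/16+1/4<1/2$. ■

**Property 6.5.** With high probability, the draws of the placement step are such that, conditionally on them,
$$\sum_{j\in J_2}w_j\Pr[e\in H_j]\le K\mu_J(e)\qquad\text{for every link }e.$$

*Proof.* For a pool site $b$, let $\Gamma_b$ be the sum, over all draws equal to $b$, of the degree of the site that made the draw. Its mean is at most $R\kappa\deg(b)$. Its terms are independent and at most $\Lambda\le\deg(b)$. So $\Gamma_b\le K\deg(b)$ for all $b$ with high probability, and then
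$$\sum_{j\in J_2}w_j\sum_{b\text{ drawn by }A_j}\omega_b(e)\le\sum_b\Gamma_b\,\omega_b(e)\le KW\bar\omega(e).$$

For the tickets, the events "$j$ is the holder" are disjoint, and $w_j/\theta_j\le8W$ for $j\in J_2$. Any non-negative function $\Phi$ of a ticket therefore satisfies
$$\sum_{j\in J_2}w_j\,\mathbb E[\Phi\mid j\text{ is the holder}]\le8W\,\mathbb E[\Phi].$$
Apply this to $\omega_a(e)+\omega_{a'}(e)$, which has mean $2\bar\omega(e)$. Apply it also to the indicator that the connector of the ticket contains $e$, which has mean at most $24\bar\omega(e)$.

Each $H_j$ consists of $Z_j$ and a moderate number of connectors. By Property 6.3, the sum in the statement is at most $\mu_J(e)+KW\bar\omega(e)$. By (9), this is at most $K\mu_J(e)$. ■

### 6.4 Proof of Theorem 6.1

In each round, apply Property 6.1 to the unserved demands, always with the sites and paths of the original split solution. Process each group according to whether it is concentrated or dispersed, and remove the demands that have been served.

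*Progress.* A concentrated group serves weight at least $\varepsilon W$. If the sampling succeeds, a dispersed group serves expected weight at least $W/(768Lk)\ge2\varepsilon W$, by Property 6.4. Each round thus removes in expectation a fraction at least $\varepsilon/2$ of the remaining weight.

The initial weight is at most $n^2$ times the smallest $w_j$. After $T=O(\varepsilon^{-1}\log n)$ rounds, Markov's inequality shows that no demand remains, with probability at least $7/8$.

*Sites.* In each round, an original site belongs to at most one group and gives rise to at most $R$ new sites of its type. The total is at most $TR$, which is moderate.

*Loads.* Condition on all placement draws of a round. The subgraphs $H_j$ of all groups are then independent, and demands of concentrated groups are routed deterministically inside $Z_j$. By Property 6.5 and the Chernoff bound, the round adds at most $K\mu_D(e)+O(d_{\max}\log n)$ to the load of $e$, with high probability. Summing over the $T$ rounds gives $K(\lambda_e+d_{\max})$.

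All the high probability events hold together with probability at least $7/8$. Since $k\le n$, moderate quantities are polynomial in $n$, and the running time is polynomial. ■

## 7 Conclusions

We considered VNF chaining on simple paths in undirected networks where any node can host any instances and no demand exceeds a link capacity. In this setting, arbitrary partial orders do not require an exponential formulation if a loss of $(k\log n)^{O(1)}$ in cost and link load is accepted. A compact Split-Path model for each separate function is enough. For bounded $k$, neither loss can be removed. The relaxation can be a factor $\Omega(\log n)$ below the optimum, and an almost logarithmic overload is necessary for a polylogarithmic cost ratio unless NP has randomized quasi-polynomial algorithms.

The exponent in Theorem 5.1 is large, and the algorithm is not meant to be used as it stands. Finding the right exponents remains open. So does the approximability of the problem when installation costs depend on the node or nodes have a limited hosting capacity.
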